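\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=black,linkcolor=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PX}{\mathbf P_X}

\begin{document}
\title{A Short Convergence Proof for a Projection Method for Stochastic Inverse Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
We revisit the variance-reduced projection method of Alizadeh, Parra Polanco and Jalilzadeh for co-coercive stochastic inverse variational inequalities. We derive both its almost sure convergence and its $\mathcal O(1/T)$ rate from one deterministic inequality. This inequality takes a few lines to prove, because each iterate is the shortest vector in a translated and scaled copy of the constraint set. The argument needs neither a supermartingale convergence theorem nor monotone operator theory. It also gives a smaller constant in the rate and allows smaller batches.

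\section{INTRODUCTION}\label{sec:intro}
Inverse variational inequalities (IVIs) \cite{he1999,heliu2011} model the choice of a control, such as a toll or a tax, whose effect on a system has to lie in a prescribed set. Let $X\subseteq\R^n$ be nonempty, closed and convex, and let $F(x)\triangleq\E[G(x,\xi)]\in\R^n$ be defined on a closed set $D\subseteq\R^n$, where $\xi$ is a random vector. The stochastic IVI (SIVI) asks for a point $x^*\in D$ with
\begin{equation}\label{sivi}
F(x^*)\in X\qquad\text{and}\qquad\langle y-F(x^*),x^*\rangle\ge0,\quad\forall y\in X.
\end{equation}
For co-coercive $F$, Alizadeh, Parra Polanco and Jalilzadeh \cite{apj} introduced the Variance-reduced Inverse Projected Gradient (VR-IPG) method. Their two theorems state that its iterates converge almost surely to a solution, and that the smallest expected squared residual among the first $T$ iterates is $\mathcal O(1/T)$, with an explicit constant. Their proof begins with a lemma on the exact residual. A second lemma expands the difference between the sampled and the exact step and bounds the resulting inner products separately. The Robbins--Siegmund theorem is then applied twice.

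Projection methods for deterministic IVIs were studied in \cite{he1999,heliu2011}. For merely monotone SIVIs, Smith, Alizadeh and Jalilzadeh \cite{saj} recently obtained an $\mathcal O(T^{-1/2})$ rate with a different, regularized algorithm. The closest general result is the stochastic forward--backward theorem of Combettes and Pesquet \cite[Theorem 4.1]{cp}. After a reformulation (Remark \ref{rem:fb}), it contains the almost sure statement for $D=\R^n$. It rests on resolvents and on supermartingale convergence, and it does not state a rate.

In this paper, we prove both theorems of \cite{apj} from a single lemma, and the only result we quote for this purpose is the textbook characterization of a projection. The simplification comes from comparing the sampled step with the exact one by their distances to the \emph{origin}, before looking at their distances to a solution. That comparison is just the definition of a projection, and it replaces the error expansion in \cite{apj}. What remains of the noise is its squared norm and a linear term of mean zero. The resulting inequality holds on every sample path, which gives convergence, and its expectation telescopes, which gives the rate.

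The other ingredients are known. The noise-free part of our computation is the usual co-coercivity argument, as in \cite{zm} and \cite[Lemma 3]{apj}, and the passage to the limit is the classical quasi-Fej\'er argument \cite{combettes}. The exact step is a standard auxiliary point for stochastic proximal methods \cite{glz}. The three relations \eqref{three} that we combine are a form of the cyclic monotonicity \cite{rock} of the normal cone of $X$. Finally, Condat and Richt\'arik \cite{cr} use a pointwise inequality of the same shape, linear plus quadratic in the noise, for proximal stochastic gradient descent. Theirs concerns the Moreau envelope of an objective function, whereas $F$ need not be a gradient here.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:method} recalls the algorithm, and Section \ref{sec:rate} proves the two theorems. Section \ref{sec:ex} gives two examples that delimit the results, and the appendix proves the lemma.

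\section{PRELIMINARIES}\label{sec:pre}
This section collects the notation, the two assumptions, and the fact about projections that we use.

{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm and $\PX[u]$ for the point of $X$ nearest to $u$. The solution set of \eqref{sivi} is $X^*$. As in \cite{apj}, a solution is assumed to exist.

\begin{assumption}\label{as:coco}
For some $\mu>0$ and all $x,y\in D$,
\[
\langle F(x)-F(y),x-y\rangle\ge\mu\|F(x)-F(y)\|^2.
\]
\end{assumption}
By the Cauchy--Schwarz inequality, such an $F$ is Lipschitz continuous. At the iterate $x_k$, the algorithm estimates $F(x_k)$ by $g_k\triangleq\frac1{N_k}\sum_{j=1}^{N_k}G(x_k,\xi_{j,k})$. Let $w_k\triangleq g_k-F(x_k)$ and $\mathcal F_k\triangleq\sigma\{x_0,\dots,x_k\}$.

\begin{assumption}\label{as:noise}
For some $\nu>0$ and every $k\ge0$, almost surely $\E[w_k\mid\mathcal F_k]=0$ and $\E[\|w_k\|^2\mid\mathcal F_k]\le\nu^2/N_k$.
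\end{assumption}

\begin{remark}\label{rem:setting}
This is the setting of \cite{apj}, with three points made explicit.

(i) The algorithm is defined only if its iterates stay in the domain $D$, so this is understood throughout. It is automatic for $D=\R^n$. The domain is written as $X$ in \cite{apj}, and we cover both choices.

(ii) The displayed definition of $\mathcal F_k$ in \cite{apj} stops at $x_{k-1}$, but the analysis there treats $x_k$ as $\mathcal F_k$-measurable, as we do.

(iii) We take the parameter $\eta$ of the algorithm to exceed $\frac1{2\mu}$, as the proofs of both theorems in \cite{apj} do. Theorem 1 of \cite{apj} is worded with $\eta>0$, but convergence can fail for every $\eta\le\frac1{2\mu}$ (Example 1). Theorem 2 of \cite{apj} also admits $\eta=\frac1{2\mu}$, where its bound has a zero denominator.
\end{remark}

\begin{lemma}[Projection theorem \cite{bno}]\label{lem:proj}
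For $u,p\in\R^n$, we have $p=\PX[u]$ if and only if $p\in X$ and $\langle p-u,y-p\rangle\ge0$ for all $y\in X$.
\end{lemma}

\section{THE METHOD}\label{sec:method}
For $\eta>0$ and $x\in D$, the accuracy of $x$ is measured in \cite{apj} by the residual
\[
H(x,\eta)\triangleq\tfrac1\eta\big(F(x)-\PX[F(x)-\eta x]\big).
\]
It is continuous in $x$, and it vanishes exactly at the solutions.

\begin{proposition}\label{prop:zero}
A point $x\in D$ belongs to $X^*$ if and only if $H(x,\eta)=0$.
\end{proposition}
\begin{proof}
Take $u=F(x)-\eta x$ and $p=F(x)$ in Lemma \ref{lem:proj}.
\end{proof}

Algorithm \ref{alg} subtracts a sampled version of this residual at every iteration.

\begin{algorithm}[htbp]
\caption{VR-IPG \cite{apj} with constant parameter $\eta$}\label{alg}
{\bf Input}: $x_0\in D$, $\eta>0$, positive integers $\{N_k\}_{k\ge0}$;\\
{\bf for $k=0,1,\dots$ do}\\
\mbox{\quad}$z_k=\PX[g_k-\eta x_k]$;\\
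\mbox{\quad}$x_{k+1}=x_k-\frac1\eta(g_k-z_k)$;\\
{\bf end for}
\end{algorithm}

Among all $z\in X$, the point $z_k$ minimizes $\|x_k-\frac1\eta(g_k-z)\|$. Thus $x_{k+1}$ is the shortest vector in the set $x_k+\frac1\eta(X-g_k)$. The analysis is built on this observation.

\subsection{Convergence Analysis}\label{sec:rate}
From now on, $\eta>\frac1{2\mu}$ and $c\triangleq1-\frac1{2\eta\mu}>0$. The following lemma describes one step taken with an arbitrary error $e$, and it involves no probability. Its proof is in the appendix.

\begin{lemma}\label{lem:step}
Let Assumption \ref{as:coco} hold. Given $x\in D$ and $e\in\R^n$, put
\[
h=H(x,\eta),\qquad g=F(x)+\eta e,\qquad z=\PX[g-\eta x],\qquad x^+=x-\tfrac1\eta(g-z).
\]
Then, for every $x^*\in X^*$,
\begin{align}
\|x^+-x^*\|^2+c\|h\|^2
&\le\|x-x^*\|^2-2\langle x-h-x^*,e\rangle+\|e\|^2\label{step1}\\
&\le\big(\|x-x^*\|+\|e\|\big)^2.\label{step2}
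\end{align}
\end{lemma}

Iteration $k$ of Algorithm \ref{alg} is the case $x=x_k$ and $e=e_k\triangleq w_k/\eta$, for which $x^+=x_{k+1}$ and $h=h_k\triangleq H(x_k,\eta)$. The bound \eqref{step2} gives the first theorem of \cite{apj}.

\begin{theorem}[Almost sure convergence]\label{th:as}
Let Assumptions \ref{as:coco} and \ref{as:noise} hold, let $\eta>\frac1{2\mu}$, and let $\sum_{k\ge0}1/\sqrt{N_k}<\infty$. Then, almost surely, the iterates of Algorithm \ref{alg} converge to a point of $X^*$.
\end{theorem}
\begin{proof}
Since $\E[\sum_k\|e_k\|]\le\frac\nu\eta\sum_k1/\sqrt{N_k}<\infty$, we have $\sum_k\|e_k\|<\infty$ almost surely. Fix a sample path on which this holds.

Let $x^*\in X^*$ be arbitrary and put $r_k=\|x_k-x^*\|$. By \eqref{step2}, $r_{k+1}\le r_k+\|e_k\|$. Hence $r_k+\sum_{j\ge k}\|e_j\|$ is nonincreasing, and $r_k$ converges. Using \eqref{step2} again,
\[
c\|h_k\|^2\le(r_k+\|e_k\|)^2-r_{k+1}^2\to0.
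\]
The bounded sequence $\{x_k\}$ has a cluster point $\hat x\in D$, and $H(\hat x,\eta)=0$ by continuity. So $\hat x\in X^*$, and we may take $x^*=\hat x$ above. Then $r_k$ converges and has a subsequence tending to $0$, so $x_k\to\hat x$.
\end{proof}

The bound \eqref{step1} gives the second theorem of \cite{apj}, for any batch sizes.

\begin{theorem}[Convergence rate]\label{th:rate}
Let Assumptions \ref{as:coco} and \ref{as:noise} hold and let $\eta>\frac1{2\mu}$. For every $x^*\in X^*$ and $T\ge1$, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{rate}
\min_{0\le k\le T-1}\E[\|H(x_k,\eta)\|^2]\le\frac1{T\big(1-\frac1{2\eta\mu}\big)}\Big[\|x_0-x^*\|^2+\frac{\nu^2}{\eta^2}\sum_{k=0}^{T-1}\frac1{N_k}\Big].
\end{equation}
In particular, if $N_k=\lceil(k+1)^{2+2\delta}\rceil$ with $\delta>0$, then the bracket is at most $\|x_0-x^*\|^2+\frac{\pi^2\nu^2}{6\eta^2}$, and the rate is $\mathcal O(1/T)$.
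\end{theorem}
\begin{proof}
By \eqref{step2} and induction, $x_k$ and $h_k$ are square integrable. They are also $\mathcal F_k$-measurable, so $\E[\langle x_k-h_k-x^*,e_k\rangle]=0$. Therefore \eqref{step1} gives
\begin{equation}\label{mean}
\E[\|x_{k+1}-x^*\|^2]+c\,\E[\|h_k\|^2]\le\E[\|x_k-x^*\|^2]+\frac{\nu^2}{\eta^2N_k}.
\end{equation}
Sum over $k<T$, divide by $cT$, and bound the minimum by the average. The last claim follows from $\sum_{k\ge0}(k+1)^{-2}=\pi^2/6$.
\end{proof}

The remarks below compare these results with earlier ones and are not used in the proofs.

\begin{remark}
For $N_k=\lceil(k+1)^{2+2\delta}\rceil$, the bound in \cite[Theorem 2]{apj} has the same prefactor as \eqref{rate} and the larger bracket
\[
\|x_0-x^*\|^2+\tfrac{\pi^2\nu^2}{\eta^2}+\tfrac{2\nu\|x^*\|}{\eta}\big(1+\tfrac1\delta\big),
\]
so it follows from Theorem \ref{th:rate}. That schedule uses $\mathcal O(1/\epsilon^{3+2\delta})$ samples to bring the left side of \eqref{rate} below $\epsilon$. By \eqref{rate}, the schedule $N_k=\lceil(k+1)^{1+\delta}\rceil$ needs only $\mathcal O(1/\epsilon^{2+\delta})$ samples. If $T$ is fixed in advance, $N_k=T$ needs $\mathcal O(1/\epsilon^2)$.
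\end{remark}

\begin{remark}\label{rem:fb}
The update can be written as $x_{k+1}=J(x_k-g_k/\eta)$, where $J(v)\triangleq v+\frac1\eta\PX[-\eta v]$. By Moreau's decomposition, $J$ is the proximal map of the support function of $-X/\eta$. Hence VR-IPG is a stochastic forward--backward method, which is why \cite[Theorem 4.1]{cp} applies when $D=\R^n$. That theory covers every firmly nonexpansive $J$, that is, every $J=\frac12(I+R)$ with $R$ nonexpansive. Example 2 shows that \eqref{mean} is false in this generality.
\end{remark}

\section{EXAMPLES}\label{sec:ex}
The first example shows that the range of $\eta$ cannot be enlarged. The second shows that Lemma \ref{lem:step} uses more than firm nonexpansiveness.

{\bf Example 1.} Let $X=[0,\infty)$, let $D$ be $X$ or $\R$, and let $G(x,\xi)=F(x)=(x-1)/\mu$. Both assumptions hold, and $X^*=\{1\}$. With $s=1/(\eta\mu)$, the update is
\[
x_{k+1}=\max\{0,\ x_k-s(x_k-1)\}.
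\]
If $\eta\le\frac1{2\mu}$, then $s\ge2$, and the iterates starting from $x_0=0$ are $0,s,0,s,\dots$.

{\bf Example 2.} On $\R^2$, replace the map $J$ of Remark \ref{rem:fb} by $\frac12(I+R)$, where $R(v_1,v_2)=(|v_2|,v_1)$ is nonexpansive. Take $F=0$, the fixed point $x^*=0$, and $x=(1,0)$. The exact residual is $h=x-J(x)=(\frac12,-\frac12)$. For $t>0$ and $e=(0,\pm t)$ with equally likely signs,
\[
\E[\|J(x-e)-x^*\|^2]+\|h\|^2-\|x-x^*\|^2=\tfrac12(t+t^2),
\qquad\text{while}\qquad\E[\|e\|^2]=t^2.
\]
Since $F=0$ is co-coercive for every $\mu$, the constant $c$ can be arbitrarily close to $1$. So the analogue of \eqref{mean} fails for small $t$, even if its variance term is multiplied by a fixed constant.

\appendix
\section{APPENDIX}
{\bf Proof of Lemma \ref{lem:step}.}
Let $\bar z=\PX[F(x)-\eta x]$ and $\bar x=x-h$. These are the values of $z$ and $x^+$ when $e=0$. With $u=g-\eta x$, the definitions give
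\[
\eta x^+=z-u,\qquad\eta(\bar x-e)=\bar z-u,\qquad\eta\bar x=\bar z-(F(x)-\eta x).
\]
Since $z$, $\bar z$ and $F(x^*)$ all lie in $X$, we have
\begin{equation}\label{three}
\|x^+\|\le\|\bar x-e\|,\qquad\langle x^*,z-F(x^*)\rangle\ge0,\qquad\langle\bar x,F(x^*)-\bar z\rangle\ge0.
\end{equation}
The first relation holds because $z$ is the point of $X$ nearest to $u$, the second is \eqref{sivi}, and the third is Lemma \ref{lem:proj}. Put $f=\frac1\eta(F(x)-F(x^*))$, so that $F(x^*)-\bar z=\eta(h-f)$. Using the first two relations and then the third,
\begin{align}
\|x^+-x^*\|^2-\|\bar x-x^*-e\|^2
&=\|x^+\|^2-\|\bar x-e\|^2+\tfrac2\eta\langle x^*,\bar z-z\rangle\nonumber\\
&\le\tfrac2\eta\langle x^*,\bar z-F(x^*)\rangle\nonumber\\
&\le2\langle\bar x-x^*,h-f\rangle.\label{noise}
\end{align}
Assumption \ref{as:coco} gives $\langle x-x^*,f\rangle\ge\eta\mu\|f\|^2$, and Young's inequality gives $\langle h,f\rangle\le\eta\mu\|f\|^2+\frac1{4\eta\mu}\|h\|^2$. Since $\bar x=x-h$, it follows that
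\begin{align}
\|\bar x-x^*\|^2+2\langle\bar x-x^*,h-f\rangle
&=\|x-x^*\|^2-\|h\|^2+2\langle h,f\rangle-2\langle x-x^*,f\rangle\nonumber\\
&\le\|x-x^*\|^2-c\|h\|^2.\label{exact}
\end{align}
Adding \eqref{noise} and \eqref{exact} and expanding $\|\bar x-x^*-e\|^2$ proves \eqref{step1}. The case $e=0$ of \eqref{step1} shows that $\|x-h-x^*\|\le\|x-x^*\|$, so \eqref{step2} follows from the Cauchy--Schwarz inequality.\hfill$\square$

\end{document}
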